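# Exactly Optimal Finite Controllers for Almost Every Contractive POMDP with Long Macro-Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop macro-actions shrink the reachable belief space of a POMDP. We show that enough shrinking makes the discounted infinite-horizon problem exactly solvable for almost all parameters. Consider a finite library of macro-actions with at most $Z$ outcomes each, under which beliefs forget their starting point at rate $\kappa$, and suppose the discount over each macro-action is below $1/2$. If $Z\kappa<1$, then for almost every vector of macro-action prices, a finite controller is exactly optimal among policies that use the library. This threshold does not involve the number of states or macro-actions, and it cannot be raised.

A second theorem allows all action sequences and discounts close to one. Suppose the open-loop dynamics contract and the sensor has positive likelihoods. For almost every choice of action bonuses, sensing price and discount, a finite controller is optimal once observations are required to be far enough apart, and optimal open-loop plans are eventually periodic. In both settings the controller can be found in smoothed polynomial time when the numbers of moves and outcomes, the contraction rate and the discount bound are fixed. The worst-case problem is undecidable.

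## Introduction

Flaspohler, Roy and Fisher [6] simplify POMDP planning by acting in open loop wherever the value of information (VoI) is below a threshold. Fewer observations leave fewer reachable beliefs, and their analysis uses the contraction coefficient of the open-loop dynamics to bound the error of working with a finite belief set. We show that, when observations are sparse enough, a finite representation typically incurs no error at all.

The question of when an infinite-horizon POMDP has a finite exact solution goes back to Sondik [17]. He showed that *finitely transient* policies, whose beliefs eventually avoid the decision boundaries, have piecewise-linear values. That is a condition on the unknown policy, and exact planning is undecidable in general [14]. Guarantees based on covering numbers [8], filter stability [7, 10] or decodability [5] give approximate optimality, and recent work on open-loop simplification [11, 13] concerns finite-horizon search. We know of no earlier condition on the dynamics that gives exact finite controllers for typical rewards, with arbitrarily many states and infinitely many reachable beliefs.

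The main difficulty is the choice of actions. With $M$ macro-actions, a union bound over recent histories needs $MZ\kappa<1$. Longer macro-actions need not help, because there are exponentially many of them. We remove the factor $M$ by an entropy argument. If near-optimal histories branch on actions at a positive rate, many of them end in near-ties. But their number is nearly fixed by a coarse estimate of the parameters, and an exponentially small fraction of the histories allowed by that estimate end in near-ties.

Several ingredients have precedents. Rabin [16] showed that positive probabilistic automata with isolated cut-points depend only on a finite suffix of their input. Generic periodicity of piecewise contractions is known for affine families in dimensions one and two [15, 3], and in a topological sense in higher dimensions [9], although positive entropy can occur [12]. Counting itineraries to exclude bad parameters appears in [15], and entropy bounds lead to periodic optimizers in [4]. Lemma 3 below is a winner-gap argument as in [1].

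Section A gives the model, the algorithm and the results. Section B proves the main estimates. Section C turns them into controllers and α-vectors. Section D shows why the main assumptions are needed and states what remains open.

## A Macro-action Planning

### A.1 Model

All sets in the model are finite. The state has a known part $x\in\mathcal X$, such as the agent's position, and a hidden part $s\in\mathcal S$. Each action $a\in\mathcal A$ is available at exactly one $x$ and moves it to a fixed successor. Every $x$ has an action, and $|\mathcal A|\ge2$. An ordinary POMDP has $|\mathcal X|=1$. We omit $x$ from the notation for beliefs.

Action $a$ has a column-stochastic transition matrix $T_a$ and rewards $|R(s,a)|\le1$. After acting, the agent may *look*, receiving $z\in\mathcal Z$ with probability $O_a(z\mid s')$. The horizon is infinite and the discount is $\gamma\in(0,1)$.

The open-loop dynamics are *contractive* if there are $D\ge1$ and $k\in(0,1)$ such that, for every executable action sequence,

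$$\|T_{a_t}\cdots T_{a_1}(b-b')\|_1\le Dk^t\|b-b'\|_1. \tag{1}$$

The sensor is *regular* if, for some $\Lambda\ge1$, every Bayes update is $\Lambda$-Lipschitz in $\ell_1$ where it is defined. Positive likelihoods give $\Lambda=2/\min O$.

We study two planning problems. In each, a decision is called a *move*.

**The library problem.** The moves are $M\ge2$ given macro-actions, with at least one available at each $x$. A macro-action $m$ is a nonempty action sequence, possibly followed by a look. It has at most $Z$ outcomes and a price $\tau_m$, paid when it starts. We assume that there are $D_0\ge1$ and $\kappa\in(0,1)$ such that

$$\|b_\ell-b'_\ell\|_1\le D_0\kappa^\ell \tag{2}$$

whenever $b_\ell,b'_\ell$ result from the same $\ell$ moves and outcomes, starting from any two beliefs under which these have positive probability. With contractive dynamics, a regular sensor and lengths at least $L$, one can take $D_0=2$ and $\kappa=\Lambda Dk^L$ once this is below one.

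Let $\beta=\gamma^t$, where $t$ is the least duration of a nonempty sequence of moves that returns to its starting $x$. Thus $\beta\le\gamma^L$.

**The spaced problem.** A move is one action together with a decision whether to look. Its reward is $R(s,a)+\theta_a-\tau\mathbf 1[\text{look}]$. Looks must be at least $L$ steps apart, which is enforced by a known timer. Macro-actions are otherwise unrestricted and may be infinite. The case $L=\infty$ means that the agent never looks.

We assume contractive dynamics and a regular sensor. A history of $\ell\le L$ steps contains at most one look, so it satisfies Eq. 2 with $\kappa=k$ and $D_0=2\Lambda D^2$.

When the timer permits a look, the backup is $\max\{V^{OLP},V^{CLP}-\tau\}$, where the two terms use the open- and closed-loop backups. Looking is therefore optimal exactly when VoI is at least $\tau$. This is the comparison made in [6], except that we also charge $\tau$ in the stored value.

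### A.2 Parameters and Margins

The parameter vector is $\omega=(\tau_m)_m$ in the library problem and $\omega=(\theta,\tau,\gamma)$ in the spaced problem. Everything else is fixed and arbitrary. We draw $\omega$ uniformly from a cube $\Omega$ of side $\sigma\le1$, on which $0<\gamma\le\bar\gamma<1$. In the library problem put $\bar\gamma=\gamma$. Let

$$B=\frac{3+2\max_{\omega\in\Omega}\|\omega\|_\infty}{(1-\bar\gamma)^2}.$$

Every policy's return, over any horizon, is bounded in absolute value by $B$ and is $B$-Lipschitz in $\omega$ for the sup norm.

Write $\Delta(b,m)=V^*(b)-Q^*(b,m)$. A move is *$\epsilon$-optimal* if $\Delta(b,m)\le\epsilon$. Set $\rho=\kappa$ in the library problem and $\rho=\max(k,\bar\gamma)$ in the spaced problem, and define

$$\epsilon_\ell=16BD_0\rho^\ell.$$

The problem **settles at length $\ell$** if, after any $\ell$ consecutive $\epsilon_\ell$-optimal moves from any starting point, only one move is $\epsilon_\ell$-optimal.

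A *finite controller* has finitely many nodes, each labelled by a move, and changes node according to the outcome. The problem is **finitely solvable** if some finite controller is optimal from each initial belief and $V^*$ is a maximum of finitely many α-vectors, for each $x$ and timer value.

### A.3 Algorithm and Results

A history is *feasible* if it has positive probability from some belief, or equivalently from the uniform belief. For a feasible history $w$, let $b_w$ be its posterior from the uniform belief. A *window* consists of the last $\ell$ moves and outcomes, together with the current timer value if there is one.

**Algorithm 1** Exact Macro-Action Planning

```
Input: planning problem, initial belief b_0, constants B, D_0, ρ
for ℓ = 1, 2, ...  (ℓ ≤ L in the spaced problem) do
  for each feasible window w of length ℓ do
    Estimate each Δ(b_w, m) to within ε_ℓ/4 by finite lookahead
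    G(w) = {m : estimate ≤ ε_ℓ/2}
  end for
  if |G(final window)| = 1 for every feasible history of 2ℓ moves
     whose last ℓ moves each lie in G(preceding window) then
    Evaluate a controller that plays a fixed element of G(current window)
    Optimize the first 2ℓ moves from b_0, followed by that controller
    return the resulting controller
  end if
end for
```

**Theorem 1** *Consider a library problem satisfying Eq. 2, with $\beta<1/2$.*

*(i) For almost every price vector and every initial belief, the beliefs reachable by optimal moves form a set of upper box dimension at most $\ln Z/\ln(1/\kappa)$.*

*(ii) Suppose $Z\kappa<1$. There is $C=C(M,Z,\kappa)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the problem settles at some length*

$$\ell\le C\ln\frac{2BD_0}{\sigma\delta(1-2\beta)}.$$

*In particular, it is finitely solvable for almost every price vector.*

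The threshold in (ii) is the point where the dimension bound falls below one. Adjoining a clock of period $n$ to $x$ gives $\beta\le\gamma^n$, so the theorem covers any discount if prices may vary periodically. The next theorem needs neither a clock nor separate macro-action prices.

**Theorem 2** *Consider a spaced problem with contractive dynamics and a regular sensor. There is $C=C(|\mathcal A|,|\mathcal Z|,k,\bar\gamma)$ with the following property. If $\delta\in(0,1)$ and*

$$L\ge\ell^*:=C\ln\frac{2BD_0}{\sigma\delta},$$

*then with probability at least $1-\delta$ the problem settles at some $\ell\le\ell^*$.*

*In particular, for almost every $(\theta,\tau,\gamma)$ it is finitely solvable for all sufficiently large $L$ and for $L=\infty$. For $L=\infty$ and almost every $(\theta,\gamma)$, every optimal action sequence from every belief is eventually periodic.*

Section C shows that Algorithm 1 returns an exactly optimal controller whenever the problem settles.

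## B Analysis

### B.1 Near-Optimal Histories

Each $Q^*(\cdot,m)$ is a supremum of policy returns, which are linear in the belief. Hence

$$|\Delta_\omega(b,m)-\Delta_{\omega'}(b',m)|\le2B\big(\|b-b'\|_1+\|\omega-\omega'\|_\infty\big). \tag{3}$$

If $b$ is reached at the end of a history $w$ of $\ell$ moves, with $\ell\le L$ in the spaced problem, then Eqs. 2 and 3 give

$$|\Delta(b,m)-\Delta(b_w,m)|\le\epsilon_\ell/8. \tag{4}$$

We record histories as words over an alphabet of size at most $K$. In the library problem, a letter is a move and its outcome, and $K=MZ$. In the spaced problem, words record only stretches without a look, a letter is an action, and $K=|\mathcal A|$.

Let $\mathcal L_n^\epsilon(\omega)$ be the set of words of length $n$ that $\epsilon$-optimal moves can produce with positive probability from some starting point. It is nonempty in the library problem. It is nonempty in the spaced problem when $n<L$, since the timer can forbid looks for $L-1$ steps. Define

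$$h_n=\frac1n\ln|\mathcal L_n^{\epsilon_n}(\omega)|.$$

Every consecutive subword of an $\epsilon$-optimal word is $\epsilon$-optimal. Cutting words into blocks therefore gives

$$0\le h_n\le h_j\le\ln K\qquad\text{when } j \text{ divides } n. \tag{5}$$

The first lemma says that rare events remain rare among near-optimal histories, even though those histories depend on $\omega$. Let $p$ be the dimension of $\Omega$.

**Lemma 1** *Let $\ell>j$ satisfy $\rho^{\ell-j}\le1/4$, and let $\chi>0$. Suppose each element $c$ of a finite set has an event $E_c\subseteq\Omega$ of probability at most $\mu$. Let $\mathcal C$ be an inclusion-preserving map from sets of length-$j$ words to sets of these elements. Then, except with probability $\rho^{-pj}\mu e^{\chi\ell}$,*

$$\#\{c\in\mathcal C(\mathcal L_j^{\epsilon_\ell}(\omega)):\omega\in E_c\}\le e^{-\chi\ell}\,|\mathcal C(\mathcal L_j^{\epsilon_j}(\omega))|. \tag{6}$$

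*Proof.* The cube has a sup-norm net of radius $\rho^j$ with at most $\rho^{-pj}$ points. Let $\omega'$ be a nearest net point to $\omega$. Belief updates do not depend on the parameters. Since $2B\rho^j\le\epsilon_j/8$ and $\epsilon_\ell\le\epsilon_j/4$, Eq. 3 gives

$$\mathcal L_j^{\epsilon_\ell}(\omega)\subseteq\mathcal L_j^{\epsilon_j/2}(\omega')\subseteq\mathcal L_j^{\epsilon_j}(\omega).$$

For a fixed net point, the set $\mathcal C(\mathcal L_j^{\epsilon_j/2}(\omega'))$ is not random. By Markov's inequality, the probability that $E_c$ holds for more than an $e^{-\chi\ell}$ fraction of its elements is at most $\mu e^{\chi\ell}$. Take a union bound over the net and apply the two inclusions. □

The second lemma finds a scale at which refining the tolerance barely changes the entropy. We write $\mathsf H$ for Shannon entropy in nats.

**Lemma 2** *Fix $\eta>0$ and integers $q\ge2$ and $j_0\ge1$. Let $I=\lfloor\ln K/\eta\rfloor$, and let $N$ be a multiple of $q$ with $N\ge2q\max(1,\ln K/\eta)$. In the spaced problem, assume $j_0N^{I+1}<L$.*

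*For every $\omega$ there is $j\in\{j_0,j_0N,\ldots,j_0N^I\}$ such that, with $\ell=qj$, some random word $PU\in\mathcal L_{2\ell}^{\epsilon_\ell}(\omega)$ with $|P|=|U|=\ell$ satisfies*

$$\mathsf H(P)\ge\ell(h_j-2\eta),\qquad \mathsf H(U\mid P)\ge\ell(h_j-2\eta),\qquad \mathsf H(U_1\mid P)\ge h_j-2\eta. \tag{7}$$

*Proof.* By Eq. 5, one of the listed values of $j$ has $h_{Nj}\ge h_j-\eta$. Put $n=Nj$ and let $X$ be uniform on $\mathcal L_n^{\epsilon_n}$. The numbers $g_t=\mathsf H(X_t\mid X_{<t})$ lie in $[0,\ln K]$ and sum to $nh_n$.

Choose $J$ independently and uniformly from $\{0,\ldots,n-2\ell\}$, and let $Y=X_{J+1}\cdots X_{J+2\ell}$. Then $Y\in\mathcal L_{2\ell}^{\epsilon_\ell}$. For $1\le i\le2\ell$, further conditioning can only reduce entropy, so

$$\mathsf H(Y_i\mid Y_{<i})\ge\mathbb E\,g_{J+i}\ge h_n-\frac{2\ell\ln K}{n}\ge h_j-2\eta.$$

The middle inequality holds because the average omits at most $2\ell$ of the $g_t$. Write $Y=PU$ and use the chain rule. □

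We will combine these lemmas with one elementary bound. Suppose $Y$ takes at most $e^A$ values, and with probability at least $\nu$ it lies in a set of size at most $e^{A-\chi\ell}$. Conditioning on membership in that set gives

$$\mathsf H(Y)\le\ln2+A-\nu\chi\ell. \tag{8}$$

### B.2 Macro-Action Libraries

**Lemma 3** *In a library problem with $\beta<1/2$, fix a belief $b$ and distinct available moves $m,m'$. For every $y>0$,*

$$\Pr\big[|Q^*(b,m)-Q^*(b,m')|\le y\big]\le\frac{2y}{\sigma(1-2\beta)}.$$

*Proof.* Fix all prices except $\tau_m$, and raise $\tau_m$ by $t$. Every policy that starts with $m$ loses at least $t$. A policy that starts with $m'$ can use $m$ only on returning to the current $x$, so it loses at most $t\sum_{i\ge1}\beta^i$. Thus $Q^*(b,m)-Q^*(b,m')$ decreases by at least

$$t\Big(1-\frac{\beta}{1-\beta}\Big)\ge t(1-2\beta).$$

The event therefore confines $\tau_m$ to an interval of length $2y/(1-2\beta)$. □

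*Proof of Theorem 1.* Fix $\zeta\in(0,\ln(1/\kappa))$ and put

$$\chi=\ln\frac1\kappa-\zeta,\qquad \nu=\frac{\zeta}{2\ln M},\qquad \eta=\frac{\min(\zeta,\nu\chi)}4,\qquad q=\Big\lceil\frac{2M\ln(1/\kappa)}{\zeta}\Big\rceil.$$

Implied constants in this proof depend only on $M,Z,\kappa,\zeta$.

For a feasible word $w$ of length $\ell=qj$, let $E_w$ be the event that two moves are $2\epsilon_\ell$-optimal at $b_w$. By Lemma 3,

$$\Pr[E_w]\le\Gamma\kappa^\ell,\qquad \Gamma=\frac{32M^2BD_0}{\sigma(1-2\beta)}.$$

Let $\mathcal T_\ell$ be the set of $w\in\mathcal L_\ell^{\epsilon_\ell}$ for which $E_w$ holds. If $w\in\mathcal L_\ell^{\epsilon_\ell}\setminus\mathcal T_\ell$, then by Eq. 4 a single move is the only $\epsilon_\ell$-optimal move at all beliefs that can follow $w$.

Apply Lemma 1 with $\mathcal C(\mathcal W)$ the feasible concatenations of $q$ words of $\mathcal W$. Here $p=M$, so the failure probability is at most

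$$\kappa^{-Mj}\,\Gamma\kappa^\ell e^{\chi\ell}\le\Gamma e^{-\zeta\ell/2}.$$

Choose $j_0=O(\ln(\Gamma/\delta))$ so that these probabilities sum to at most $\delta$ over $j\ge j_0$. Also require $\kappa^{j_0}\le1/4$ and $\nu\chi j_0>2\ln2$. With probability at least $1-\delta$,

$$|\mathcal T_{qj}|\le e^{(h_j-\chi)qj}\qquad\text{for all }j\ge j_0. \tag{9}$$

Fix such an $\omega$, and take $j,\ell,P,U$ from Lemma 2. Then $\ell=O(j_0)$. We claim that

$$h_j<\ln Z+\zeta. \tag{10}$$

Suppose otherwise. Unless $P\in\mathcal T_\ell$, the word $P$ determines the next move, leaving at most $Z$ values for $U_1$. By Eq. 7,

$$\ln Z+\zeta/2\le\mathsf H(U_1\mid P)\le\ln Z+\Pr[P\in\mathcal T_\ell]\ln M.$$

Hence $\Pr[P\in\mathcal T_\ell]\ge\nu$. By Eq. 5, $P$ takes at most $e^{h_j\ell}$ values. Eqs. 7–9 now give

$$\ell(h_j-2\eta)\le\mathsf H(P)\le\ln2+\ell h_j-\nu\chi\ell.$$

Since $2\eta\le\nu\chi/2$, this contradicts the choice of $j_0$ and proves Eq. 10.

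For (ii), take $\zeta=\frac12\ln\frac1{Z\kappa}$, so that $\ln Z+\zeta=\chi$. Eqs. 9 and 10 give $|\mathcal T_\ell|<1$, and the problem settles at $\ell$. Let $\delta\to0$ and cover the price space by countably many cubes. The problem then settles for almost every price vector, and Lemma 5 gives finite solvability.

For (i), the same limiting argument shows that almost every price vector has, for each rational $\zeta$ in the allowed range, some $j$ satisfying Eq. 10. There are at most $K^je^{nh_j}$ optimal words of length $n$. Every belief reached after at least $n$ optimal moves is within $D_0\kappa^n$ of $b_w$ for one of these words. At most $nK^je^{nh_j}$ beliefs are reached earlier from a given start. The covering number at radius $D_0\kappa^n$ is thus at most

$$(n+1)K^je^{n(\ln Z+\zeta)}.$$

Let $n\to\infty$ and then $\zeta\to0$. □

### B.3 Arbitrary Discounts

For large discounts, later uses of an action can cancel the effect of changing its current reward, so the proof of Lemma 3 no longer applies. We instead count a past together with *two* futures. Their difference in value is an explicit polynomial.

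Consider the spaced problem, put $Z=|\mathcal Z|$, and let $\ell\le L$. A *plan* is a policy tree of depth $\ell$ with at most one look on each branch. Write $J(b,\pi)$ for its expected discounted reward over those $\ell$ steps.

A *fork* is a triple $c=(w,\pi,\pi')$. Here $w$ is a feasible history of $\ell$ steps, and $\pi,\pi'$ are plans that start at its final $x$ and have different first moves. Put

$$f_c(\omega)=J(b_w,\pi)-J(b_w,\pi').$$

**Lemma 4** *There are $C_1\ge1$ and $c_1\in(0,1/2]$, depending only on $\bar\gamma$, such that $\Pr[|f_c|\le y]\le C_1y^{c_1}/\sigma$ for every fork and every $y>0$.*

*Proof.* The function $f_c$ is affine in $(\theta,\tau)$. If the plans start with different actions $a,a'$, let $\psi=\partial f_c/\partial\theta_a$. Otherwise exactly one starts with a look, and we let $\psi=\partial f_c/\partial\tau$. In both cases $\psi$ is a polynomial in $\gamma$ alone. Its coefficients are differences of probabilities, and $|\psi(0)|=1$.

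We use a standard sublevel estimate. Fix $\bar\gamma<r_1<r_2<1$ and $G=1/(1-r_2)$. Then $|\psi|\le G$ on the complex disc of radius $r_2$. By Jensen's formula, $\psi$ has at most $d=\lceil\ln G/\ln(r_2/r_1)\rceil$ zeros $z_i$ in the open disc of radius $r_1$.

Divide $\psi$ by the Blaschke factors $r_1(z-z_i)/(r_1^2-\bar z_iz)$. The quotient $\tilde\psi$ has no zeros in that disc and satisfies $|\tilde\psi|\le G$ and $|\tilde\psi(0)|\ge1$. Harnack's inequality for $\ln G-\ln|\tilde\psi|$ gives $|\tilde\psi|\ge c_0(\bar\gamma)>0$ on $[0,\bar\gamma]$. Therefore

$$|\psi(\gamma)|\ge c_0\prod_i\frac{|\gamma-z_i|}{2}.$$

For $u<c_0$, the inequality $|\psi(\gamma)|\le u$ forces $\gamma$ within $2(u/c_0)^{1/d}$ of a zero. Its probability is thus $O(u^{1/d}/\sigma)$.

Given any $\gamma$ with $|\psi(\gamma)|>u$, varying the chosen parameter shows that $|f_c|\le y$ has probability at most $2y/(u\sigma)$. Take $u=\sqrt y$, and enlarge $C_1$ to cover $y\ge c_0^2$. □

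*Proof of Theorem 2.* Implied constants now depend only on $|\mathcal A|,Z,k,\bar\gamma$. For a fork of length $\ell$, let $E_c$ be the event $|f_c|\le2\epsilon_\ell/(1-\bar\gamma)$. By Lemma 4,

$$\Pr[E_c]\le\Gamma e^{-3\chi\ell},\qquad \chi=\frac{c_1}{3}\ln\frac1\rho,\qquad \Gamma=O(BD_0/\sigma).$$

We first relate these events to near-optimal play. Suppose $b$ is reached after $w$, and $\pi$ makes only $\epsilon_\ell$-optimal moves from $b$. Telescoping the Bellman equation gives

$$J(b,\pi)\ge V^*(b)-\frac{\epsilon_\ell}{1-\bar\gamma}-B\rho^\ell.$$

Any plan $\pi'$ allowed by the same timer satisfies $J(b,\pi')\le V^*(b)+B\rho^\ell$. Replacing $b$ by $b_w$ changes each return by at most $BD_0\rho^\ell$. Hence

$$J(b_w,\pi')-J(b_w,\pi)\le\frac{2\epsilon_\ell}{1-\bar\gamma}. \tag{11}$$

**Choice of scale.** Put $r=2Z+4$ and $h_*=\chi/(4r)$. Choose an integer

$$q\ge\max\{2,\ p\ln(1/\rho)/\chi,\ \ln K/h_*\}.$$

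For $\ell=qj$ and a set $\mathcal W$ of length-$j$ words, define two families of forks:

- $\mathcal C_1(\mathcal W)$ contains the forks without looks whose three words are concatenations of words of $\mathcal W$.
- $\mathcal C_2(\mathcal W)$ contains the forks in which every maximal stretch without a look consists of words of $\mathcal W$ followed by fewer than $j$ letters.

A fork has at most two such stretches in its past and at most $Z+1$ in each plan. It is specified by these $r$ stretches, at most three actions at which looks occur, and at most one past observation. For nonempty $\mathcal W$,

$$|\mathcal C_1(\mathcal W)|\le|\mathcal W|^{3q},\qquad |\mathcal C_2(\mathcal W)|\le K^3Z\big[(\ell+1)K^j|\mathcal W|^q\big]^r. \tag{12}$$

Lemma 1 fails for each family with probability at most $\Gamma e^{-\chi\ell}$. Choose $j_0=O(\ln(2BD_0/(\sigma\delta)))$ so that, with probability at least $1-\delta$, Eq. 6 holds for both families and all $j\ge j_0$ with $qj\le L$. We may require $j_0$ to exceed any fixed constant. Fix such an $\omega$.

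Let $\mathsf H_2$ denote binary entropy. Choose $\nu\in(0,1/2)$ with $\mathsf H_2(\nu)+\nu\ln K<h_*/2$, and put $\eta=\min(h_*/4,\nu\chi/12)$. Take the constant in the theorem large enough that $j_0N^{I+1}<\ell^*$. Lemma 2 then supplies $j$, $\ell=qj\le\ell^*$ and a random word $PU$.

**Open-loop stretches have small entropy.** We show that $h_j<h_*$. Suppose otherwise, and draw a conditionally independent copy $U'$ of $U$ given $P$. Then

$$\mathsf H(U_1\mid U'_1)\ge\mathsf H(U_1\mid P,U'_1)=\mathsf H(U_1\mid P)\ge h_*/2.$$

Fano's inequality gives $\Pr[U_1\ne U'_1]\ge\nu$.

When $U_1\ne U'_1$, the triple $c=(P,U,U')$ belongs to $\mathcal C_1(\mathcal L_j^{\epsilon_\ell})$. Both $PU$ and $PU'$ are $\epsilon_\ell$-optimal words, possibly from different starting points. Plans without looks are allowed under every timer, so Eq. 11 applies in both directions and $E_c$ holds.

By Eqs. 6 and 12, there are at most $e^{(3h_j-\chi)\ell}$ such triples, out of at most $e^{3h_j\ell}$ possible values of $(P,U,U')$. Eqs. 7 and 8 give

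$$3\ell(h_j-2\eta)\le\mathsf H(P)+2\mathsf H(U\mid P)=\mathsf H(P,U,U')\le\ln2+3\ell h_j-\nu\chi\ell.$$

This is false once $\nu\chi j_0>2\ln2$. Hence $h_j<h_*$.

**No near-tie remains.** By Eqs. 6 and 12, the number of $c\in\mathcal C_2(\mathcal L_j^{\epsilon_\ell})$ for which $E_c$ holds is at most

$$K^3Z(\ell+1)^r e^{(2rh_*-\chi)\ell}=K^3Z(\ell+1)^r e^{-\chi\ell/2}<1, \tag{13}$$

provided $j_0$ is large enough.

Suppose the problem does not settle at $\ell$. Then some history $w$ of $\ell$ consecutive $\epsilon_\ell$-optimal moves leads to two $\epsilon_\ell$-optimal moves. Continue each optimally to obtain plans $\pi,\pi'$. On a branch with a zero-probability observation, use an optimal continuation from an arbitrary belief, with the appropriate $x$ and timer.

The fork $(w,\pi,\pi')$ belongs to $\mathcal C_2(\mathcal L_j^{\epsilon_\ell})$, and its event holds by Eq. 11. This contradicts Eq. 13, so the problem settles at $\ell$.

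For finite $L$, the resulting failure probability is at most $(2BD_0/\sigma)e^{-L/C}$. This is summable, so Borel–Cantelli shows that almost every parameter in $\Omega$ settles for all large $L$. For $L=\infty$, let $\delta\to0$ and note that $\tau$ plays no role. Countably many cubes cover the parameter space. Lemma 5 gives the remaining assertions. □

## C Finite Controllers and α-vectors

### C.1 From Margins to Exact Solutions

**Lemma 5** *If Algorithm 1 returns, its controller is optimal from $b_0$ and the problem is finitely solvable. If there are no looks, every optimal action sequence is then eventually periodic. If the problem settles at $\ell$, with $\ell\le L$ in the spaced problem, the algorithm returns by iteration $\ell$.*

*Proof.* Let $b$ be any belief that can follow window $w$. By Eq. 4 and the accuracy of the estimates,

$$\{m:\Delta(b,m)=0\}\subseteq G(w)\subseteq\{m:\Delta(b,m)\le\epsilon_\ell\}. \tag{14}$$

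The second inclusion shows that every history in the algorithm's test ends with $\ell$ consecutive $\epsilon_\ell$-optimal moves. If the problem settles at $\ell$, the final set $G(w)$ is therefore a singleton, and the test passes.

Now suppose the test passes. An optimal policy makes only optimal moves on histories of positive probability. By the first inclusion, from any initial belief, it plays the unique element of $G(w)$ at every decision after the first $2\ell$.

Thus an optimal policy is found among those that use an arbitrary tree for $2\ell$ moves and then follow the window controller. On infeasible windows, let that controller use any available move. This class of policies is finite and does not depend on the initial belief. Each member is a finite controller whose value is linear in that belief, which proves finite solvability. The algorithm finds the best member from $b_0$.

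Without looks, the next action eventually depends only on the previous $\ell$ actions. The action sequence is therefore eventually periodic. □

### C.2 Perfect Sensors

For a sensor that reveals the hidden state, the spacing requirement can be dropped.

**Corollary 1** *Suppose the dynamics are contractive, a look reveals $s$, and looks are allowed at every step. For almost every $(\theta,\gamma)$, for every sensing price $\tau$ and initial belief, a finite controller is optimal.*

*Proof.* Take a deterministic stationary optimal policy on beliefs. From the initial belief, and from each of the finitely many states that can follow a look, it executes one open-loop sequence. That sequence either ends with a look or is infinite.

An infinite sequence attains the optimal value, so it is also optimal among plans that never look. By Theorem 2 it is eventually periodic. These finitely many sequences form a finite controller. □

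### C.3 A Note on Algorithmic Complexity

**Corollary 2** *Fix $M,Z,\kappa$ in Theorem 1(ii), or $|\mathcal A|,|\mathcal Z|,k,\bar\gamma$ in Theorem 2. Under the hypotheses of that theorem, with probability at least $1-\delta$, Algorithm 1 returns an optimal controller using a number of arithmetic operations polynomial in the model size, $B$, $D_0$, $1/\sigma$ and $1/\delta$. The bound is also polynomial in $1/(1-2\beta)$ for libraries, and in $L$ when the spacing is finite.*

*Proof.* Truncating lookahead once the accumulated discount is at most $\rho^\ell$ changes $\Delta$ by at most $2B\rho^\ell\le\epsilon_\ell/8$. In the spaced problem, $\ell$ moves suffice. In the library problem, any $M\ge|\mathcal X|$ consecutive moves revisit some $x$, so $M\lceil\ell\log_2(1/\kappa)\rceil$ moves suffice.

All lookahead trees, window sets and tested history sets therefore have size $e^{O(\ell)}$ per timer value. Evaluating the window controller requires one linear system, with an unknown for each node and hidden state. Backward induction optimizes the first $2\ell$ moves on a tree of size $e^{O(\ell)}$. Substitute the logarithmic bounds on $\ell$. □

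## D Examples and Limitations

### D.1 The Threshold Cannot Be Raised

The following example adapts Rabin's cut-point argument [16] to a noisy sensor.

**Proposition 1** *Let $Z\ge2$, $k\in(0,1)$ and $L\ge1$ satisfy $Zk^L>1$. For every discount there is a two-state library problem with two macro-actions of length $L$, $Z$ outcomes and $\kappa=k^L$ in which, for almost every price vector in a nonempty open set, no finite controller is optimal from the uniform belief.*

*Proof.* Take $\mathcal S=\mathcal A=\{-1,1\}$ and $R(s,a)=sa$. The state keeps its sign with probability $(1+k)/2$, whatever the action. Each macro-action repeats one action $L$ times and then looks.

Over $L$ steps, the log-odds $y$ becomes

$$\phi(y)=2\operatorname{artanh}(\kappa\tanh(y/2)).$$

This function is odd and bounded, and $0<\phi'\le\kappa=\phi'(0)$. Choose $\xi>0$ with $Z\phi(\xi)\ge\xi$. Place $t_1,\ldots,t_Z$ at equal spacing from $-(\xi-\phi(\xi))$ to $\xi-\phi(\xi)$, and set $O(z\mid s)\propto e^{st_z/2}$. By symmetry, the two normalizing constants agree.

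The full update is $y\mapsto\phi(y)+t_z$, so Eq. 2 holds with rate $\kappa$. The $Z$ images of $[-\xi,\xi]$ cover that interval. Since the maps contract, the reachable log-odds are dense in it.

Actions affect neither transitions nor observations, so the optimal choice is a threshold rule in $y$. Its threshold varies continuously and strictly with $\tau_1-\tau_{-1}$ near zero, where the subscripts name the repeated action. Two different thresholds in $(-\xi,\xi)$ require different moves after some observation sequence of positive probability. No controller is optimal for both.

There are countably many finite controllers, so only countably many of these thresholds admit one. □

### D.2 Non-Expansiveness Is Not Enough

Open-loop dynamics always satisfy Eq. 1 with $k=1$. The conclusion of Theorem 2 can fail in that case.

**Proposition 2** *For every $\bar\gamma<1$ there is a three-state, two-action model without observations such that, for every $\gamma\le\bar\gamma$ and almost every $\theta$ with $|\theta_1-\theta_{-1}|\le1$, no optimal plan is eventually periodic.*

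*Proof.* Let $\xi=(1-\bar\gamma)/3$. The process starts in state $0$, and states $\pm1$ are absorbing. Action $a\in\{-1,1\}$ moves state $0$ to $-a$ with probability $\xi$, and $R(s,a)=sa$. Put

$$\vartheta=\frac{\theta_1-\theta_{-1}}2,\qquad w_t=(1-\xi)^t,\qquad y_t=\vartheta-\xi\sum_{i<t}a_iw_i.$$

Up to a constant, the return is $\sum_t\gamma^ta_ty_t$. Flipping $a_t$ changes every later $y_i$ by $2\xi w_t$ in absolute value. An optimal plan therefore has, at each $t$, either $a_ty_t\ge0$ or $|y_t|\le\xi w_t\gamma/(1-\gamma)$.

We claim that $|y_t|\le w_t/2$ for all $t$. This holds initially. In the first case above, $|y_{t+1}|\le w_t\max(1/2-\xi,\xi)$. In the second, $|y_{t+1}|\le\xi w_t/(1-\gamma)\le w_t/3$. Both bounds are at most $w_{t+1}/2$.

Hence $\vartheta=\xi\sum_ta_tw_t$ for every optimal plan. The eventually periodic plans account for only countably many values of $\vartheta$. □

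### D.3 The Worst Case Is Undecidable

The reduction from probabilistic automata used in [14] also applies to contractive models. Given two rational stochastic matrices, an initial distribution, accepting states and a rational cut-point $\lambda$, it is undecidable whether some word is accepted with probability greater than $\lambda$ [2].

Give each letter reward zero, and let it move to a new sink with probability $1-k$. Letters leave the sink fixed. Add a third action that resets to the initial distribution and pays $\mathbf 1[\text{accepting}]-\lambda$, or zero in the sink. The dynamics satisfy Eq. 1 with $D=1$, and the optimal open-loop value is positive exactly when such a word exists. No algorithm can therefore return exactly optimal finite controllers for all contractive instances.

### D.4 Limitations

Optimality in Theorems 1 and 2 is relative to the permitted macro-actions and includes their prices. The constants are large, and Corollary 2 makes no claim of practical speed. We do not settle the boundary case $Z\kappa=1$.

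We also do not prove the sharp threshold when $\beta\ge1/2$. For large discounts and a fixed finite spacing $L$, Theorem 2 leaves an exceptional set of exponentially small measure. Whether that set is null for all $L$ beyond a bound independent of the rewards remains open.
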